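\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Wb}{\overline{W}}

\title{Optimal Regret for Cascading Bandits under Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the regret of cascading bandits with $L$ items, lists of length $K$ and horizon $T$ under $\eps$-differential privacy. For attraction probabilities $1>w_1\ge\dots\ge w_K>w_{K+1}\ge\dots\ge w_L$, the optimal coefficient of $\log T$ is exactly
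$\prod_{i<K}(1-w_i)\sum_{e>K}(w_K-w_e)/d_\eps(w_e,w_K)$,
where $d_\eps$ is the divergence that governs private Bernoulli bandits. For all $L\ge 2K$, all $T$ and all $\eps>0$, the minimax regret is
$\Theta(\min\{T,\sqrt{LT}\}+\frac L\eps\log(1+\frac{\eps T}{L}))$,
with absolute constants. One algorithm attains both, together with a finite-time gap-dependent bound. The earlier bound for this problem was $\mathcal O(\sum_{e>K}(L\log T/\eps)^{1+\xi}/(w_K-w_e))$. Our result also removes the logarithmic factors from the known worst-case bound for non-private cascading bandits.
\end{abstract}

\section{Introduction}

In a cascading bandit \citep{kveton2015,combes2015}, an agent shows each user a list of $K$ out of $L$ items. The user reads from the top and leaves after clicking on the first attractive item. Later lists depend on this click and can disclose it. Differential privacy (DP) \citep{dwork2006} limits the disclosure, and the question is how much regret it costs.

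\citet{wang2021} posed this question. Their main result (Theorem 2 there) is an $\eps$-DP algorithm with regret
\begin{equation}\label{eq:old}
\mathcal O\Big(\sum_{e>K}\frac1{\Delta_e}\Big(\frac{L\log T}{\eps}\Big)^{1+\xi}\Big)
\end{equation}
for any fixed $\xi>0$, where $\Delta_e$ is the gap between item $e$ and the $K$-th best item. Sharp results are now known for private bandits with $K=1$ \citep{azize2025} and, up to logarithms, for cascading bandits without privacy \citep{vial2022}. This paper gives matching upper and lower bounds for the private problem with general $K$.

\paragraph{Technical difficulty:}
First, one user affects up to $K$ items, because a click decides whether the items below it are observed. So the observation counts are private too, and they cannot be used to schedule updates. Dividing the budget among the $K$ items multiplies the noise by $K$. Reading only the first position wastes a factor $K$ in data when clicks are rare, which is the hardest case.

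Second, the usual private confidence bound costs about $\log T/\eps$ each time the sample size of an item doubles. An item competes with $K$ optimal items at different distances, so this cost can recur over many doublings. We use bonuses with no logarithm, so that a batch costs only $\mathcal O(1/\eps)$ for privacy. These bonuses fail with constant probability. We double them whenever time doubles, and show that the cost of the failures is cancelled by slack in the index inequality.

\paragraph{Our contribution:}
\begin{itemize}
\item We find the exact optimal coefficient of $\log T$ (Theorems~\ref{thm:exact} and~\ref{thm:lowinst}). Each item is tested with the whole budget $\eps$, whatever the list length.
\item We find the minimax regret up to an absolute constant for all $T$, $\eps$ and $L\ge2K$ (Theorems~\ref{thm:finite} and~\ref{thm:lowmm}). It does not depend on $K$. For $\eps=1$ the upper bound is $\mathcal O(\sqrt{LT})$, which improves the non-private bound $\tilde{\mathcal O}(\sqrt{LT})$ of \citet{vial2022}.
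\item We prove a finite-time bound which, for $\eps\le1$, is at most
\[
\mathcal O\Big(\Big(\frac1{\Delta_{K+1}}+\frac1K\sum_{e>K}\frac1{\Delta_e}+\frac L\eps\Big)\log T\Big).
\]
Compared with \eqref{eq:old}, the exponent $\xi$ and the extra factor $L$ disappear, and the privacy cost is additive and free of the gaps.
\end{itemize}
Algorithm~\ref{alg:test} has all three guarantees at once.

\section{Related work}

\paragraph{Cascading bandit}
\citet{kveton2015} proved logarithmic regret bounds. \citet{combes2015} obtained asymptotically optimal non-private algorithms by exploring one item at a time. \citet{vial2022} proved the worst-case bounds $\tilde{\mathcal O}(\sqrt{LT})$ and $\Omega(\sqrt{LT})$, and identified attraction probabilities of order $1/K$ as the hard case. We know of no improvement of \eqref{eq:old} for click feedback with $K\ge2$.

\paragraph{Differential privacy}
For $K=1$, the privacy cost is of order $L\log T/\eps$ \citep{shariff2018,sajed2019}. \citet{azize2025} introduced $d_\eps$, proved the lower bound $\sum_e\Delta_e/d_\eps(w_e,w_1)$ on the coefficient of $\log T$, and matched it within any factor larger than one. The minimax rate is $\min\{T,\sqrt{LT}+L/\eps\}$ up to logarithms \citep{azize2022,luu2026}. \citet{luu2026} reports that a concurrent preprint of Dewasurendra states a sharper rate for this case. We have not seen that preprint, and we claim no novelty for $K=1$.

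With semi-bandit feedback, where every chosen item is observed, \citet{chen2020} obtain $\tilde{\mathcal O}(LK\log T/(\eps\Delta))$ for $\ell_1$-smooth rewards. For matroids, \citet{chandak2023} obtain $\mathcal O(L\log T/\Delta+LK\min\{K,\log T\}\log T/\eps)$.

\paragraph{Techniques}
Releasing disjoint batches once and forgetting them comes from \citet{sajed2019}, \citet{hu2021} and \citet{azize2022}. Ignoring part of the feedback to lower the sensitivity comes from \citet{chen2020}. Algorithm~\ref{alg:depth} adapts median elimination \citep{evendar2002}. The cancellation in Lemma~\ref{lem:index} is inspired by the analysis of inverse gap weighting by \citet{simchi2022}. Algorithm~\ref{alg:test} follows the two-stage pattern of \citet{jin2021}. Its tail bound and the double change of measure in Theorem~\ref{thm:lowinst} adapt arguments of \citet{azize2025}.

\section{Problem formulation}

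\subsection{Cascading bandit}
Let $E=\{1,\dots,L\}$ and $1\le K<L$. User $t$ is a vector $X_t\in\{0,1\}^E$. All entries are independent, with $X_t(e)\sim\Ber(w_e)$. In round $t$ the agent \emph{displays} a list $A_t$ of $K$ distinct items. It learns which is the first listed item with $X_t(e)=1$, or that there is none. A listed item is \emph{examined} if no item above it is clicked. The agent knows the horizon $T$.

In the analysis we number the items so that $w_1\ge\dots\ge w_L$. The regret is
\[
R(T)=\E\sum_{t=1}^T r(A_t),\qquad r(A)=\prod_{e\in A}(1-w_e)-\prod_{i\le K}(1-w_i).
\]
Put $\Delta_e=w_K-w_e$ for $e>K$ and $\Delta_e=w_e-w_{K+1}$ for $e\le K$. Put $W=\sum_{i\le K}w_i$ and $\Wb=\max\{1,W\}$. The letter $C$ denotes absolute constants, and $1/0=\infty$.

\subsection{Differential privacy}
\begin{definition}
An algorithm is $\eps$-DP if, for any two user sequences $X,X'$ that differ in one user and any set $U$ of list sequences,
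\[
\PP((A_1,\dots,A_T)\in U\mid X)\le \exp(\eps)\,\PP((A_1,\dots,A_T)\in U\mid X').
\]
\end{definition}
We write $\Lap(\sigma)$ for a fresh Laplace variable of scale $\sigma$, and $\kl$ for the Bernoulli relative entropy. For $0\le x<y<1$, the divergence of \citet{azize2025} is
\[
d_\eps(x,y)=\min_{x\le q\le y}\{\eps(q-x)+\kl(q,y)\}.
\]
It is positive and continuous on this domain.

\section{Cascading bandit under differential privacy}

In Sections~\ref{sec:depth} and~\ref{sec:index} the algorithms and lemmas assume $\eps\le1$ and $T\ge L/\eps$. If $\eps>1$, we replace $\eps$ by $1$. If then $T<L/\eps$, we display a fixed list throughout. Let $\ell=\log(1+\eps T/L)$, so that $\ell\ge\log2$. Let $\beta\ge4$ be a sufficiently large absolute constant. Every algorithm is cut off after $T$ rounds.

\subsection{Warm up: choosing the depth}\label{sec:depth}

We will use feedback only from the first $m$ positions of a shuffled list. Call $m$ \emph{safe} if $m=1$ or $mW\le K/2$. For safe $m$, each of these positions is examined with probability at least $1/2$. Also $mw_K\le1$, so noise of scale $m/\eps$ on the examination count of a suboptimal item does no more harm than noise of scale $1/\eps$ on its click count. We want a safe $m$ of order $K/\Wb$.

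\begin{algorithm}[H]
\caption{Private choice of the depth.}\label{alg:depth}
$F\leftarrow E$, $k\leftarrow0$. Write $h_k=\lceil\beta\ell(3/2)^k/\eps\rceil$.\\
\While{$|F|\ge8K$}{
Display uniformly random lists from $F$ for $|F|h_k$ rounds.\\
For $e\in F$, release $Y_e=(\text{clicks on $e$ in these rounds})+\Lap(2/\eps)$.\\
Keep in $F$ the $\lceil|F|/2\rceil$ items with largest $Y_e$, and set $k\leftarrow k+1$.
}
Display uniformly random lists from $F$ for $Lh_0$ rounds.\\
Release $\hat a=(\text{clicks at position one in these rounds}+\Lap(1/\eps))/(Lh_0)$.\\
Return $m=\max\{1,\lfloor K/(64(1+K\hat a_+))\rfloor\}$.
\end{algorithm}

\begin{lemma}\label{lem:depth}
Algorithm~\ref{alg:depth} takes at most $CL\ell/\eps$ rounds. Its output is safe with probability at least $1-\exp(-\ell)$, and $\E(K/m)^2\le C\Wb^2$.
\end{lemma}

\subsection{Finite-time regret: inflated bonuses}\label{sec:index}

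A \emph{batch} of item $e$ is a set of rounds with a \emph{size} $s$ and a \emph{target} accuracy $b$. Let $S$ count the rounds of the batch in which $e$ is clicked within the first $m$ positions. Let $V$ count those in which it is examined within these positions. A completed batch gives the following estimate of $mw_e$:
\begin{equation}\label{eq:est}
v=\clip_{[0,m]}\left(\frac{m\,(S+\Lap(4/\eps))}{\clip_{[ms/2,\,ms]}(V+\Lap(2m/\eps))}\right).
\end{equation}
Let $B$ be the power of two in $(2K,4K]$, and let
\[
\tau(b)=\Big\lceil K\Big(\frac{\beta^2}{b^2}+\frac{\beta}{\eps b}\Big)\Big\rceil .
\]
Batch lengths are measured in displays, which are public.

\begin{algorithm}[H]
\caption{Private index policy with inflated bonuses.}\label{alg:index}
Obtain $m$ from Algorithm~\ref{alg:depth}. Let $s_0=\lceil\beta^2+\beta/\eps\rceil$.\\
Display uniformly random lists from $E$ for $Ls_0$ rounds. These form the initial batch of every item, with size $s_0$ and target $1$.\\
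For every $e$, compute $v_e$ by \eqref{eq:est} and set $b_e\leftarrow1$.\\
\For{epoch $j=1,2,\dots$}{
For every $e$, open an empty batch with target $b_e/2$.\\
\For{$t_j=2^j\lceil L/\eps\rceil$ rounds}{
Display the $K$ items with largest $v_e+b_e$ (ties broken by a fixed rule) in uniformly random order. Add the round to their open batches.\\
\For{every $e$ whose open batch, with target $b$, has $\tau(b)$ rounds}{
Replace $v_e$ by \eqref{eq:est} with $s=\tau(b)/K$, and set $b_e\leftarrow b$.\\
Open an empty batch for $e$ with target $b/2$.
}}
Abandon all open batches, and set $b_e\leftarrow\min\{2b_e,B\}$ for every $e$.
}
\end{algorithm}

For the next two lemmas, condition on a safe value of $m$. Call $e$ \emph{light} if $mw_e\le8$ and \emph{heavy} otherwise. Put $\nu_e=mw_e$ for light items and $\nu_e=mw_e/4$ for heavy ones. Since $mw_K\le1$, for all $i\le K<e$ we have
\begin{equation}\label{eq:nu}
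\nu_i\ge\nu_K\ge\nu_{K+1}\ge\nu_e,\qquad \nu_i-\nu_e\ge m(w_i-w_e)/8.
\end{equation}
Define the \emph{error} $\zeta$ of a completed batch with target $b$ as $|v-\nu_e|/b$ for a light item and $(\nu_e-v)_+/b$ for a heavy one. An abandoned batch has $\zeta=0$.

\begin{lemma}\label{lem:acc}
Conditionally on the history at the opening of a batch, $\E\zeta^3\le10^{-3}$.
\end{lemma}

Let $J\ge1$ be the first epoch with $t_J\ge T$, and imagine running the algorithm to the end of epoch $J$. In each round $t$ of these epochs, match the missing items $i\le K$ with the displayed items $e>K$ by a fixed rule. Let $P_t$ be the set of matched pairs $(i,e)$. For $\delta\ge0$, define
\[
G(\delta)=\frac1K\,\E\sum_t\sum_{(i,e)\in P_t}(\nu_i-\nu_e)\ind\{\nu_i-\nu_e\ge\delta\}.
\]
Put $g_i=\max\{\delta,\nu_i-\nu_{K+1}\}$ for $i\le K$ and $g_e=\max\{\delta,\nu_K-\nu_e\}$ for $e>K$.

\begin{lemma}\label{lem:index}
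$\displaystyle G(\delta)\le C\Big(\frac{L\ell}\eps+\min\Big\{\sqrt{LT},\ \log T\sum_{e\in E}\frac1{g_e}\Big\}\Big)$.
\end{lemma}

\begin{theorem}\label{thm:priv}
Algorithm~\ref{alg:index} is $\eps$-DP.
\end{theorem}

\begin{theorem}\label{thm:finite}
For all $1\le K<L$, $T\ge2$, $\eps>0$ and $w\in[0,1]^L$, Algorithm~\ref{alg:index} satisfies
\begin{align}
R(T)&\le C\Big(\min\{T,\sqrt{LT}\}+\frac L\eps\log\Big(1+\frac{\eps T}L\Big)\Big),\label{eq:mm}\\
R(T)&\le C\Big(\frac1K\sum_{e\in E}\frac1{\Delta_e}+\frac L{\min\{\eps,1\}}\Big)\log T.\label{eq:gap}
\end{align}
Moreover, $R(T)=\mathcal O(\log T)$ for every fixed $w$ and $\eps$, including when $w_K=w_{K+1}$.
\end{theorem}

The optimal items contribute at most $1/\Delta_{K+1}$ to the first term in \eqref{eq:gap}. This gives the form stated in the introduction.

\subsection{Improvement: the exact constant}

To get the exact constant we guess the best list, try to certify it, and run Algorithm~\ref{alg:index} if that fails. Here $\eps>0$ is arbitrary. To \emph{measure} $e$ for $n$ rounds means to display a list headed by $e$ for $n$ rounds and release
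\[
Y_e=(\text{clicks on }e+\Lap(1/\eps))/n.
\]
Let $\Lambda=\log T$, $\eta=\Lambda^{-1/8}$, $n_-=\lceil\Lambda^{1/2}\rceil$ and $n_+=\lceil\Lambda^2\rceil$. The threshold $T_0$ depends only on $L$ and $\eps$, and is specified in Appendix~\ref{app:exact}. To \emph{fall back} means to run a fresh copy of Algorithm~\ref{alg:index}, with horizon parameter $T$, in all remaining rounds.

\begin{algorithm}[H]
\caption{Guess, certify, or fall back.}\label{alg:test}
If $T<T_0$, fall back.\\
\emph{Pilot:} measure each item for $n_-$ rounds, and clip the result to $[0,1]$ to get $\hat w_e$.\\
Let $I$ be the $K$ items with largest $\hat w_e$, and let $\iota\in I$ have the smallest estimate in $I$.\\
If $\hat w_\iota-\hat w_e<20\eta$ for some $e\notin I$, fall back.\\
Put $\theta=\hat w_\iota-3\eta$, and $x_e=\hat w_e+2\eta$ for $e\notin I$.\\
Measure each $i\in I$ for $n_+$ rounds, displaying $I$.\\
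Measure each $e\notin I$ for $n_e=n_-+\lceil\Lambda/d_\eps(x_e,\theta)\rceil$ rounds, displaying $\{e\}\cup(I\setminus\{\iota\})$.\\
If these new measurements give $Y_i\ge\theta+\eta$ for all $i\in I$ and $Y_e\le x_e$ for all $e\notin I$, commit to $I$ for all remaining rounds. Otherwise fall back.
\end{algorithm}

\begin{theorem}\label{thm:exact}
Algorithm~\ref{alg:test} is $\eps$-DP, satisfies \eqref{eq:mm} and \eqref{eq:gap}, and has regret $\mathcal O(\log^2T)$ on every fixed instance. If $w_1<1$ and $w_K>w_{K+1}$, then
\[
\lim_{T\to\infty}\frac{R(T)}{\log T}=c_\eps(w):=\prod_{i=1}^{K-1}(1-w_i)\sum_{e=K+1}^L\frac{w_K-w_e}{d_\eps(w_e,w_K)}.
\]
\end{theorem}

\section{Lower bounds}

An algorithm, which may depend on $T$, is \emph{consistent} if $R(T)=o(T^\alpha)$ for every $\alpha>0$ and every $w$. Algorithms~\ref{alg:index} and~\ref{alg:test} are consistent.

\begin{theorem}\label{thm:lowinst}
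If $w_1<1$ and $w_K>w_{K+1}$, every consistent $\eps$-DP algorithm satisfies $\liminf_{T\to\infty}R(T)/\log T\ge c_\eps(w)$.
\end{theorem}

\begin{theorem}\label{thm:lowmm}
For all $L\ge2K$, $T\ge1$ and $\eps>0$, every $\eps$-DP algorithm satisfies
\[
\sup_wR(T)\ge\frac1{800}\Big(\min\{T,\sqrt{LT}\}+\frac L\eps\log\Big(1+\frac{\eps T}L\Big)\Big).
\]
\end{theorem}

For an example, take $K\ge2$ items of weight $p=1/K$ and $L-K\ge K$ items of weight $p-\Delta$, with $\eps\le1$. Since $d_\eps(p-\Delta,p)\le\min\{\eps\Delta,2K\Delta^2\}$, Theorem~\ref{thm:lowinst} gives the order $L(\frac1{K\Delta}+\frac1\eps)\log T$. This matches \eqref{eq:gap}. Theorem 11 of \citet{wang2021} displays a term $(L-K)(1-p)^{K-1}\log T/\Delta$ for such instances. Its hidden constant must be read as depending on $p$, because $\Delta/\kl(p-\Delta,p)\le2p/\Delta$.

\section{Conclusion and future work}

We have determined the asymptotic regret of private cascading bandits exactly, and the minimax regret for $L\ge2K$ up to an absolute constant. The algorithms use the horizon. The constant $\beta$ and the threshold $T_0$ are very large, so a practical algorithm with the same guarantees would be of interest. We leave open the minimax rate for $K<L<2K$, and we have not treated local privacy.

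\appendix

\section{Technical Lemmas}

\begin{lemma}\label{lem:lin}
Let $D(A)=W-\sum_{e\in A}w_e$. For every list $A$:
\begin{enumerate}
\item[(a)] $r(A)\le\exp(1-W/2)D(A)+\ind\{W>1,\ D(A)>W/2\}\le5D(A)/\Wb$.
\item[(b)] If $w_1\le1/(2K)$, then $r(A)\ge D(A)/2$.
\item[(c)] $r(A)\ge\prod_{i<K}(1-w_i)\sum_{e\in A,\,e>K}\Delta_e$.
\end{enumerate}
\end{lemma}
\begin{proof}
Replace the items $e>K$ of $A$ one at a time by the missing items $i\le K$. Each replacement gains $w_i-w_e$ times a product of $K-1$ factors of the form $1-w$. The differences $w_i-w_e$ sum to $D(A)$. In case (b), each product is at least $1/2$.

In general the weights in each product sum to at least $W-D(A)-1$. So the product is at most $\min\{1,\exp(1-W+D(A))\}$. With $r(A)\le1$, this gives the first inequality in (a). The second follows from $\exp(1-W/2)\le3/\Wb$.

For (c), suppose $A$ has $k\ge1$ items $e>K$. Writing $1-w_e=1-w_K+\Delta_e$ and expanding gives
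\[
\prod_{e\in A}(1-w_e)\ge\prod_{i\le K-k}(1-w_i)\cdot(1-w_K)^{k-1}\Big(1-w_K+\sum_{e\in A,\,e>K}\Delta_e\Big).
\]
The factor before the last bracket is at least $\prod_{i<K}(1-w_i)$.
\end{proof}

\begin{lemma}\label{lem:d}
Let $0<x<y<1$.
\begin{enumerate}
\item[(a)] $(y-x)/d_\eps(x,y)\le2/\eps+8y/(y-x)$.
\item[(b)] If $S\sim\mathrm{Bin}(n,w)$ with $w\ge y$, then $\PP(S+\Lap(1/\eps)\le nx)\le\exp(-nd_\eps(x,y))$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $q\in[x,y]$, either $q-x\ge(y-x)/2$, or $\kl(q,y)\ge(y-q)^2/(2y)\ge(y-x)^2/(8y)$.

(b) For $\lambda\in[0,\eps]$ and every real $u$, we have $\PP(\Lap(1/\eps)\le-u)\le\exp(-\lambda u)$. So the probability is at most $\exp(n\lambda x)Z^n$, where $Z=1-y+y\exp(-\lambda)$. With $q_\lambda=y\exp(-\lambda)/Z$,
\[
-\lambda x-\log Z=\lambda(q_\lambda-x)+\kl(q_\lambda,y).
\]
Take $\lambda=\eps$ if $q_\eps\ge x$, and otherwise take $\lambda\in(0,\eps)$ with $q_\lambda=x$. In both cases the right side equals $\eps(q_\lambda-x)+\kl(q_\lambda,y)$ with $q_\lambda\in[x,y]$, so it is at least $d_\eps(x,y)$.
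\end{proof}

\begin{lemma}\label{lem:stack}
Fix an $\eps$-DP algorithm, an item $e$, the weights of the other items, and an integer $n\ge0$. Let $N_e$ be the number of displays of $e$ in $T$ rounds. There is a function $f:\{0,1\}^n\to[0,1]$, not depending on $w_e$, such that
\[
\PP(N_e\le n)=\E_{z\sim\Ber(w_e)^n}f(z),\qquad f(z')\ge\exp(-\eps\|z-z'\|_1)f(z).
\]
\end{lemma}
\begin{proof}
Let $a$ be a list sequence that displays $e$ exactly $k\le n$ times. The probability $\PP(a\mid X)$ depends on $(X_t(e))_t$ only through those $k$ rounds. Set these entries to $z_1,\dots,z_k$, average over the entries of the other items, and call the result $f_a(z)$. Then $\PP(a)=\E f_a(z)$. Changing one coordinate of $z$ changes at most one user, so $f_a$ satisfies the stated inequality.

Let $f=\sum_af_a$. This is the probability of $N_e\le n$ when the successive displays of $e$ meet the entries $z_1,\dots,z_n,0,0,\dots$. Hence $f\le1$.
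\end{proof}

\section{Proof of Theorem \ref{thm:priv}}\label{app:priv}

Consider the transcript of all lists and all noisy counts. Each list is drawn from a distribution determined by the earlier transcript. The earlier transcript also determines when a count is released, which rounds it covers, and its noise scale. So the density of a fixed transcript is a product of factors that do not involve the users, and of Laplace densities centred at the true counts.

Fix the transcript and change user $t$. Only counts covering round $t$ change.
\begin{itemize}
\item In a halving stage of Algorithm~\ref{alg:depth}, the counts change by at most $2$ in total, and the scale is $2/\eps$.
\item In its last stage, the count changes by at most $1$, and the scale is $1/\eps$.
\item Afterwards, round $t$ lies in at most one batch of each item. The counts $S$ change by at most $2$ in total, at scale $4/\eps$. The counts $V$ change by at most $m$ in total, at scale $2m/\eps$.
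\end{itemize}
In each case the log-density changes by at most $\eps$. The list sequence is a function of the transcript. \qed

\section{Proof of Theorem \ref{thm:finite}}

\subsection{Proof of Lemma \ref{lem:depth}}

In halving stage $k$ we have $8\le|F|\le L2^{-k}+1$, so $|F|\le2L2^{-k}$. Summing $|F|h_k$ gives the bound on the number of rounds.

Let $Y$ be a binomial variable of mean $\mu$ plus Laplace noise of scale at most $2/\eps$. For $0<\gamma\le1$ and $h>0$, Bernstein's inequality at deviation $\gamma(\mu+h/2)$ and the Laplace tail at $\gamma h/2$ give
\begin{equation}\label{eq:bern}
\PP(|Y-\mu|>\gamma(\mu+h))\le3\exp(-\eps\gamma^2h/6).
\end{equation}

Condition on the start of stage $k$, and put $h=h_k$ and $\gamma=\gamma_k=0.9^k/200$. The click count of $e\in F$ is binomial with mean $\mu_e=hw_eH_e$, where
\[
H_e=\sum_{u=0}^{K-1}\PP(\text{$u$ distinct uniformly random items of $F\setminus\{e\}$ are all unattractive}).
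\]
Any set of at least $K$ items has average weight at most $W/K$. Hence
\[
H_e\ge\sum_{u=0}^{K-1}(1-u\Wb/K)_+\ge K/(2\Wb).
\]
Exchanging the roles of two items shows that $w_e\le w_i$ implies $H_e\le H_i$.

Call $e$ \emph{accurate} if $|Y_e-\mu_e|\le\gamma(\mu_e+h)$. Call the $K$ best items of $F$ \emph{leaders}. Let $p_k$ be the right side of \eqref{eq:bern}. By Markov's inequality, except with probability $4p_k+p_k/\gamma_k$, at most $|F|/4$ items are inaccurate and the inaccurate leaders have total weight at most $\gamma\Wb$.

On this event at least $|F|/4\ge2K$ accurate items are kept, and at least $K$ of them are not leaders. Let $e$ be one of these, and let $i$ be an accurate leader that is dropped. From $Y_e\ge Y_i$ we get $\mu_e\ge(1-2\gamma)\mu_i-2\gamma h$. Dividing by $hH_i$ and using $H_e\le H_i$ gives
\[
w_e\ge(1-2\gamma)w_i-4\gamma\Wb/K.
\]
Replace the dropped accurate leaders by distinct such items. This shows that the total weight of the best $K$ items falls by at most $7\gamma_k\Wb$ in stage $k$. These losses sum to less than $\Wb/2$. For large $\beta$, the failure probabilities sum to at most
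\[
\sum_{k\ge0}3000\,(10/9)^k\exp(-\beta\ell\,1.2^k/240000)\le\tfrac12\exp(-\ell).
\]

The final set has $K<|F|<8K$. Its average weight $a$ always satisfies $Ka\le W$. If no stage failed and $W>1$, it also satisfies $Ka\ge W/16$. By \eqref{eq:bern} with $\gamma=1/2$ and $h=h_0$, we have $K\hat a\ge Ka/2-1/2$, except with probability $\frac12\exp(-\ell)$. Then $1+K\hat a_+\ge W/32$, which also holds trivially when $W\le1$. This makes $m$ safe.

Finally, $K/m\le128(1+K\hat a_+)$. Since $Lh_0\ge K/\eps$, we have $\E(K\hat a)^2\le W^2+W+2$. \qed

\subsection{Proof of Lemma \ref{lem:acc}}

In this proof $c$ denotes absolute constants that do not depend on $\beta$. Write $w=w_e$ and $n=ms$, where $s$ is the size of the batch if it is completed.

Given the past, let $\pi_t$ be the probability that $e$ is examined within the first $m$ positions in round $t$. Given a displayed set containing $e$, the item lands in these positions with probability $m/K$. If it does, the probability of a click above it is zero for $m=1$, and at most $(m-1)W/(K-1)\le1/2$ for $m>1$. Thus $\pi_t\in[m/(2K),m/K]$ when $e$ is displayed in an epoch. In the initial batch, $\pi_t\in[m/(2L),m/L]$. So the sum $\Pi$ of $\pi_t$ over the batch is at most $n$, and it lies in $[n/2,n]$ if the batch is completed.

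The variables $M_1=S-w\Pi$ and $M_2=V-\Pi$ are martingales stopped when the batch is completed or abandoned. Their increments are bounded by $1$ in absolute value, and their predictable variations are at most $wn$ and $n$. For such a martingale with variation at most $\sigma^2$, the inequality of \citet{freedman1975} states that $\PP(|M|\ge u)\le2\exp(-u^2/(2\sigma^2+2u/3))$. Integrating gives $\|M\|_3\le c(\sigma+1)$. Let $\xi_1,\xi_2$ be the noises added to $S$ and $V$.

Suppose $e$ is light. On completion, clipping moves the denominator of \eqref{eq:est} closer to $\Pi$, so
\[
|v-mw|\le\frac2s\big(|M_1|+|\xi_1|+w|M_2|+w|\xi_2|\big).
\]
Since $w^2n\le wn\le8s$ and $wm\le8$, the right side has $L^3$ norm at most $c(s^{-1/2}+(\eps s)^{-1})$.

Suppose $e$ is heavy. On completion, $v\ge\min\{m,(S+\xi_1)/s\}$ and $S\ge wn/2+M_1$. As $s\nu_e=wn/4$,
\[
(\nu_e-v)_+\le\frac1s\big((-M_1-wn/4)_++|\xi_1|\big).
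\]
A Bernoulli variable $Z$ of mean $p$ satisfies $\E\exp(-(Z-p)/2)\le\exp(p/8)$. Applying this round by round gives $\E\exp((-M_1-wn/4)/2)\le1$. So the right side has $L^3$ norm at most $c/(\eps s)$.

In both cases $s\ge\beta^2/b^2+\beta/(\eps b)$ gives $\|\zeta\|_3\le2c/\beta$, which is at most $1/10$ for large $\beta$. \qed

\subsection{Proof of Lemma \ref{lem:index}}

We have $t_1\le4L/\eps$, $t_J\le4T$ and $J\le C\ell\le C\log T$. Define $\phi_e(b)=b^2/(b+g_e)$, with $\phi_e(0)=0$. This function is increasing, at most $b$, and satisfies $2\phi_e(b)\le\phi_e(2b)\le4\phi_e(b)$. For $b\le B$, the ceiling in $\tau(b)$ at most doubles its argument. Therefore
\begin{equation}\label{eq:tau}
\sum_{k\ge-1:\ 2^kb\le B}\tau(2^kb)\le12\tau(b),\qquad
\tau(b)\phi_e(b)\le CK\Big(\frac1{b+g_e}+\frac1\eps\Big).
\end{equation}

\paragraph{Step 1: one pair.}
Using the values in force in round $t$, put
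\[
o_e=(v_e+b_e-\nu_e)_+,\qquad y_i=(\nu_i-v_i)_+,\qquad \psi_i=\frac{y_i^2}{b_i+g_i}\ind\{y_i\ge b_i/2\}.
\]
Let $(i,e)\in P_t$ and $x=\nu_i-\nu_e\ge0$. Since $e$ is displayed and $i$ is not, $x+b_i\le o_e+y_i$. We claim that
\begin{equation}\label{eq:pair}
x\ind\{x\ge\delta\}+\phi_i(b_i)\le6\phi_e(o_e)+6\psi_i .
\end{equation}
If $x\ge\delta$, then $g_i,g_e\le x$ by \eqref{eq:nu}, and the left side is at most $u=x+b_i$. Either $o_e\ge u/2$, which gives $\phi_e(o_e)\ge u/6$, or $y_i\ge u/2$, which gives $\psi_i\ge u/4$. If $x<\delta$, then $g_i=g_e=\delta$. One of $o_e,y_i$ is at least $b_i/2$, so one of $\phi_e(o_e),\psi_i$ is at least $\phi_i(b_i)/4$. This proves the claim.

Let $Q$, $O$ and $U$ be the expected sums of $\phi_i(b_i)$, $\phi_e(o_e)$ and $\psi_i$ over all rounds and pairs. They are finite, and
\begin{equation}\label{eq:sum}
KG(\delta)+Q\le6O+6U.
\end{equation}

\paragraph{Step 2: underestimated optimal items.}
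Consider an estimate of $i\le K$ produced in epoch $j$, with target $b$ and error $\zeta$. Count the initial estimate as produced in epoch $1$. While this estimate is in force in epoch $j+k$, we have $y_i\le\zeta b$ and $b_i=\min\{2^kb,B\}$. If $b_i=B$, then $\psi_i=0$, because $y_i\le m<B/2$. Otherwise $\psi_i\le\zeta^2\phi_i(b)\ind\{2^k\le2\zeta\}$. The total contribution of this estimate is thus at most
\[
\sum_{k\ge0}2^kt_j\,\zeta^2\phi_i(b)\ind\{2^k\le2\zeta\}\le4\zeta^3t_j\phi_i(b).
\]

Let $b_{i,j}$ be the bonus at the start of epoch $j$, and put $\Phi_{i,j}=t_j\phi_i(b_{i,j})$. The batches opened in that epoch have targets $b_{i,j}/2,b_{i,j}/4,\dots$, so their values of $t_j\phi_i(b)$ sum to at most $\Phi_{i,j}$. The initial batch adds $\Phi_{i,1}$. The target and the epoch of a batch are known when it opens, so Lemma~\ref{lem:acc} gives
\begin{equation}\label{eq:U}
U\le0.008\ \E\sum_{i\le K}\sum_{j\le J}\Phi_{i,j}.
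\end{equation}

We have $\Phi_{i,1}\le t_1$. Let $b$ be the bonus of $i$ at the end of epoch $j$, before it is doubled. Then $\Phi_{i,j+1}\le8t_j\phi_i(b)$, and $b_i\ge b$ throughout epoch $j$. There are two cases.
\begin{itemize}
\item Item $i$ is missing in at least half the rounds of the epoch. Then $t_j\phi_i(b)$ is at most twice the sum of $\phi_i(b_i)$ over those rounds. These terms are counted in $Q$.
\item Item $i$ is displayed in more than half the rounds. Then $t_j\le24\tau(b)$ by \eqref{eq:tau}, so $t_j\le CK/b^2$ or $t_j\le CK/(\eps b)$. Using $\phi_i(b)\le\min\{b,b^2/g_i\}$, we get
$t_j\phi_i(b)\le CK(\min\{\sqrt{t_j/K},1/g_i\}+1/\eps)$.
\end{itemize}
Insert these bounds in \eqref{eq:U}. The coefficient of $Q$ in $6U$ is at most $6\cdot0.008\cdot16<1$. Summing the other terms over $i$ and $j$ gives
\begin{equation}\label{eq:U2}
6U\le Q+CK\Big(\frac{L\ell}\eps+\min\Big\{\sqrt{KT},\ \log T\sum_{i\le K}\frac1{g_i}\Big\}\Big).
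\end{equation}

\paragraph{Step 3: overestimated suboptimal items.}
Every item $e>K$ is light, and
\[
\phi_e(o_e)\le4\phi_e(b_e)+4\phi_e(|v_e-\nu_e|)\ind\{|v_e-\nu_e|>b_e\}.
\]
During a batch with target $b$ we have $b_e=2b$. So the first term sums to at most $16\tau(b)\phi_e(b)$ over that batch.

The second term vanishes when $b_e=B$. An estimate with target $b$ and error $\zeta$ is in force during at most one batch in each epoch. By \eqref{eq:tau}, it is in force for at most $12\tau(b)$ displays with $b_e<B$. At each of these the second term is at most $4\zeta^2\phi_e(b)$, since the indicator forces $\zeta>1$. Lemma~\ref{lem:acc} and \eqref{eq:tau} now give
\begin{equation}\label{eq:O}
O\le CK\,\E\sum_{e>K}\ \sum_{\text{batches of }e}\Big(\frac1{b+g_e}+\frac1\eps\Big).
\end{equation}
Here $b$ is the target, and the sum includes initial and abandoned batches.

Let $N_{e,j}$ count the displays of $e$ in epochs $1,\dots,j$. Then $N_{e,j}\le2t_j$ and $\sum_eN_{e,j}\le2Kt_j$. The smallest bonus of $e$ up to the end of epoch $j$ is either $1$ or the target $b$ of a batch completed in these epochs. In the second case $\tau(b)\le N_{e,j}$. Hence, throughout these epochs,
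\begin{equation}\label{eq:b}
1/b_e\le1+\min\{\sqrt{N_{e,j}/K},\ \eps N_{e,j}/K\}.
\end{equation}

Each completion halves the bonus. Each epoch abandons one batch, and there are at most $J-1$ doublings between epochs. By \eqref{eq:b}, item $e$ therefore has at most $2J+\log_2(1+\eps N_{e,J}/K)$ batches. This number is at most $C\log T$, and by concavity its sum over $e$ is at most $CL\ell$.

Within epoch $j$, the targets of $e$ are distinct powers of two. By \eqref{eq:b}, their reciprocals sum to at most $4(1+\sqrt{N_{e,j}/K})$. By Cauchy--Schwarz, the sum of this quantity over $e$ and $j$ is at most $C(LJ+\sqrt{LT})$. So \eqref{eq:O} yields
\[
O\le CK\Big(\frac{L\ell}\eps+\min\Big\{\sqrt{LT},\ \log T\sum_{e>K}\frac1{g_e}\Big\}\Big).
\]
Substitute this and \eqref{eq:U2} in \eqref{eq:sum}. The terms $Q$ cancel, and the lemma follows. \qed

\subsection{Completing the proof}

The case $\eps>1$ follows from the case $\eps=1$, because $L\log(1+T/L)\le\min\{T,\sqrt{LT}\}$. If $\eps\le1$ and $T<L/\eps$, both bounds follow from $R(T)\le T$. So assume $\eps\le1$ and $T\ge L/\eps$.

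The rounds before epoch $1$ cost at most $CL\ell/\eps$. An unsafe $m$ contributes at most $T\exp(-\ell)\le L/\eps$. Put $\kappa=K/(m\Wb)$, so that $\E\kappa^2\le C$ by Lemma~\ref{lem:depth}. Given a safe $m$, inequality \eqref{eq:nu} shows that, over the epochs,
\[
\E\sum_tD(A_t)\le\frac{8K}mG(0)=8\kappa\Wb G(0).
\]
By Lemma~\ref{lem:lin}(a), the epochs cost at most $40\kappa G(0)$. Lemma~\ref{lem:index} and averaging over $m$ prove \eqref{eq:mm}.

For \eqref{eq:gap}, use the first inequality of Lemma~\ref{lem:lin}(a). With $\delta=0$ we have $g_e\ge m\Delta_e/8$ for every $e\in E$. So its first term contributes at most
\[
C\exp(-W/2)\Big(\kappa\Wb\,\frac{L\ell}\eps+\kappa^2\Wb^2\,\frac{\log T}K\sum_{e\in E}\frac1{\Delta_e}\Big),
\]
and $\exp(-W/2)\Wb^2\le C$.

For its second term, suppose $W>1$ and take $\delta=mW/(32K)=1/(32\kappa)$. If $D(A_t)>W/2$, the pairs with $w_i-w_e\ge W/(4K)$ contribute at least $W/4$ to $D(A_t)$. By \eqref{eq:nu}, each of them has $\nu_i-\nu_e\ge\delta$, and these differences sum to at least $K\delta$. So the expected number of such rounds is at most
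\[
G(\delta)/\delta\le C(\kappa L\ell/\eps+\kappa^2L\log T).
\]
Averaging over $m$ proves \eqref{eq:gap}.

Finally, if all weights are equal, the regret is zero. Otherwise let $\Delta^+$ be the smallest positive difference of two weights. Then $G(0)=G(\Delta^+/8)$ by \eqref{eq:nu}, so Lemma~\ref{lem:index} gives $R(T)\le CL(1/\eps+1/\Delta^+)\log T$. \qed

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

Each user enters at most one measurement, of sensitivity $1$ and noise scale $1/\eps$, or else enters the fallback or is ignored. The argument of Appendix~\ref{app:priv} proves privacy.

If $\eta\le\eps$, Hoeffding's inequality and the Laplace tail show that a measurement of $n$ rounds satisfies
\begin{equation}\label{eq:meas}
\PP(|Y_e-w_e|>\eta\mid\text{past})\le3\exp(-n\eta^2/2).
\end{equation}
For $n\ge n_-$, this is at most $\rho:=3\exp(-\Lambda^{1/4}/2)$. Whenever the second measurements are made, $0<x_e<\theta<1$ and $\theta-x_e\ge15\eta$. Lemma~\ref{lem:d}(a) then gives $n_e\le n_-+1+10\Lambda^{5/4}$. Choose $T_0=T_0(L,\eps)\ge3$ so that, for all $T\ge T_0$,
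\[
\eta\le\eps,\quad n_-+1+10\Lambda^{5/4}\le n_+,\quad 2Ln_+\le\sqrt T,\quad L^2n_+\rho\le1,\quad 3\exp(-n_+\eta^2/2)\le1/T.
\]
For $T<T_0$, Theorem~\ref{thm:finite} applies directly. Assume $T\ge T_0$.

\paragraph{Wrong commitment.}
Condition on the pilot, and suppose $r(I)>0$. Then some $i\in I$ has $w_i<\theta$, or some $e\notin I$ has $w_e>\theta$. In the first case that item passes its test with probability at most $1/T$, by \eqref{eq:meas}. In the second case the same holds by Lemma~\ref{lem:d}(b). So commitment contributes at most $1$ to the regret.

All measurements together take at most $2Ln_+\le\sqrt T$ rounds. The fallback contributes at most its probability times the regret of Algorithm~\ref{alg:index}. This proves \eqref{eq:mm} and the $\mathcal O(\log^2T)$ bound.

\paragraph{Cost of the tests.}
The pilot costs at most $Ln_-$. Call it \emph{good} if all its errors are at most $\eta$. Tests after a bad pilot contribute at most $L\rho\cdot Ln_+\le1$.

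Suppose the pilot is good and the tests are run. Then $I=\{1,\dots,K\}$, so measuring its items costs nothing. Also $\theta\le w_K$, and for $e>K$,
\[
\Delta_e\le w_\iota-w_e\le\theta-x_e+7\eta\le2(\theta-x_e).
\]
The test of $e$ costs exactly
\begin{equation}\label{eq:cost}
n_e\,(w_\iota-w_e)\prod_{i\le K,\ i\ne\iota}(1-w_i).
\end{equation}
By Lemma~\ref{lem:d}(a) and $w_K(1-w_K)^{K-1}\le1/K$, this is at most
\[
n_-+1+2\Lambda(1-w_K)^{K-1}\Big(\frac2\eps+\frac{16w_K}{\Delta_e}\Big)\le n_-+1+\Big(\frac4\eps+\frac{32}{K\Delta_e}\Big)\log T.
\]
Together with Theorem~\ref{thm:finite}, this proves \eqref{eq:gap}.

\paragraph{The limit.}
Fix $w$ with $w_1<1$ and $w_K>w_{K+1}$. Once $22\eta\le\Delta_{K+1}$, the algorithm commits whenever all measurement errors are at most $\eta$. So it falls back with probability at most $2L\rho=o(1)$, which contributes $o(\log T)$ by Theorem~\ref{thm:finite}. The pilot also costs $o(\log T)$.

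Uniformly over good pilots, $x_e\to w_e$ and $\theta\to w_K$. Also $w_\iota\le w_K+2\eta$, so $w_\iota=w_K$ for large $T$. By continuity of $d_\eps$, the costs \eqref{eq:cost} sum to $(c_\eps(w)+o(1))\log T$. This bounds the upper limit, and Theorem~\ref{thm:lowinst} bounds the lower limit. \qed

\section{Proof of Theorem \ref{thm:lowinst}}

Fix $e>K$, $y\in(w_K,1)$ and $\alpha\in(0,1)$. Let $d=d_\eps(w_e,y)$, let $q\in[w_e,y]$ attain the minimum in its definition, and put $n=\lfloor(1-\alpha)\log T/(d+\alpha)\rfloor$.

Let $w'$ be $w$ with $w_e$ replaced by $y$. Under $w'$, every list without $e$ has regret at least $(y-w_K)(1-w_1)^{K-1}>0$. Consistency and Markov's inequality give $\PP_{w'}(N_e\le n)=o(T^{\alpha-1})$.

Write $\mu_p$ for the mass function of $\Ber(p)^n$. Couple $z\sim\mu_{w_e}$ and $z'\sim\mu_q$, independently across coordinates, so that $z\le z'$. By the law of large numbers, the event
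\[
\mathcal E=\Big\{\eps\|z'-z\|_1+\log\frac{\mu_q(z')}{\mu_y(z')}\le n(d+\alpha)\Big\}
\]
has probability $1-o(1)$. With $f$ from Lemma~\ref{lem:stack},
\begin{align*}
\PP_{w'}(N_e\le n)&\ge\E\Big[f(z')\frac{\mu_y(z')}{\mu_q(z')}\Big]
\ge\exp(-n(d+\alpha))\,\E[f(z)\ind_{\mathcal E}]\\
&\ge T^{\alpha-1}\big(\PP_w(N_e\le n)-o(1)\big).
\end{align*}
Thus $\PP_w(N_e\le n)\to0$. Letting $\alpha\downarrow0$ and $y\downarrow w_K$ gives $\liminf_T\E_wN_e/\log T\ge1/d_\eps(w_e,w_K)$. Now apply Lemma~\ref{lem:lin}(c) and sum over $e>K$. \qed

\section{Proof of Theorem \ref{thm:lowmm}}

Put $M=L-K\ge L/2$, $p=1/(4K)$ and $\theta=K/(2M)\le1/2$. Let $0<\Delta\le p$. Give $K$ fixed items the weight $p$. Make each of the other $M$ items independently \emph{high}, with weight $p+\Delta$, with probability $\theta$. Otherwise make it \emph{low}, with weight $p-\Delta$. When at most $K$ items are high, Lemma~\ref{lem:lin}(b) gives
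\[
r(A)\ge\frac\Delta2\big(\#\{\text{low items in }A\}+\#\{\text{high items not in }A\}\big).
\]

Fix one of the $M$ items, $e$. By Markov's inequality, with probability at least $1/2$ fewer than $K$ of the other items are high. Condition on such values of the other weights. For $0<u\le T/2$, let $P_-$ and $P_+$ be the probabilities of $N_e\le\lfloor u\rfloor$ when $e$ is low and high. The expected number of rounds in which $e$ is counted above is at least $(1-\theta)u(1-P_-)+\theta(T/2)P_+$. Summing over $e$,
\begin{equation}\label{eq:bayes}
\sup_wR(T)\ge\frac{M\Delta}8\,\inf\big[u(1-P_-)+\theta TP_+\big],
\end{equation}
where the infimum is over $e$ and the other weights.

\paragraph{The statistical term.}
Take $u=\theta T$ and $\Delta=\frac p2\min\{1,\sqrt{M/T}\}$. Then $u\,\kl(p-\Delta,p+\Delta)\le8u\Delta^2/p\le1/4$. Lemma~\ref{lem:stack} and Pinsker's inequality give $|P_+-P_-|\le1/2$. So \eqref{eq:bayes} is at least
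\[
\frac{M\Delta\theta T}{16}=\frac{\min\{T,\sqrt{MT}\}}{256}\ge\frac{\min\{T,\sqrt{LT}\}}{400}.
\]

\paragraph{The privacy term.}
Take $\Delta=p$, $x=\eps T/M$ and $u=\frac K{2\eps}\log(1+x)$. Then $u\le\frac{Kx}{2\eps}=\theta T\le T/2$. A low item now has weight zero, so $P_-=f(0)$ in Lemma~\ref{lem:stack}. That lemma and Jensen's inequality give
\[
P_+\ge\exp(-2\eps pu)P_-=(1+x)^{-1/4}P_-.
\]
Since $x(1+x)^{-1/4}\ge x(1+x)^{-1/2}\ge\log(1+x)$, we get $\theta TP_+\ge uP_-$. So \eqref{eq:bayes} is at least
\[
\frac{Mpu}8=\frac M{64\eps}\log\Big(1+\frac{\eps T}M\Big)\ge\frac L{128\eps}\log\Big(1+\frac{\eps T}L\Big).
\]
Averaging the two lower bounds proves the theorem. \qed

\end{document}
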